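# How Slowly Can the Parallel Complexity of Term Rewriting Grow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel-innermost runtime complexity $\mathrm{pirc}(n)$ of a rewrite system is the worst-case number of parallel steps from basic terms of size at most $n$. We ask how slowly it can grow without being bounded. For left-linear constructor systems it is never logarithmic: if it is unbounded, then $\sum_n 1/(n\cdot\mathrm{pirc}(n))$ converges. Conversely, every growth rate that meets this criterion and mild regularity and computability conditions is attained, up to constant factors, by an orthogonal constructor system. In this class, $\log n\log\log n$ is therefore impossible, whereas $\log n\,(\log\log n)^2$ occurs. Unbounded sublinear growth in this class requires nested recursion. For left-linear systems in general the slowest unbounded growth rate is $\log n$, and for arbitrary systems it is $\log\log n$.

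## 1 Introduction

Baudon, Fuhs and Gonnord [2,3] introduced the *parallel-innermost runtime complexity* $\mathrm{pirc}$ of a term rewrite system (TRS). It measures the span of call-by-value evaluation, while the usual innermost runtime complexity $\mathrm{irc}$ measures its work. Their experiments classify bounds as constant, linear, quadratic, and so on. Parallel algorithms, however, typically aim for a span between the first two classes. We ask which growth rates exist there.

$$
\begin{aligned}
\mathsf{loop}(\mathsf{Ok},k,x)&\to\mathsf{loop}(\mathsf{full}(k,x),\mathsf S(\mathsf{dbl}(k)),x)\\
\mathsf{full}(\mathsf 0,x)&\to\mathsf{Ok}\\
\mathsf{full}(\mathsf S(k),\mathsf{Node}(x,y))&\to\mathsf{and}(\mathsf{full}(k,x),\mathsf{full}(k,y))\\
\mathsf{and}(\mathsf{Ok},\mathsf{Ok})&\to\mathsf{Ok}\\
\mathsf{dbl}(\mathsf 0)&\to\mathsf 0\\
\mathsf{dbl}(\mathsf S(k))&\to\mathsf S(\mathsf S(\mathsf{dbl}(k)))
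\end{aligned}
$$

**Fig. 1.** Testing whether a tree is complete to depth $0,1,3,7,\dots$

Figure 1 shows a natural candidate for logarithmic complexity. The evaluation of $\mathsf{loop}(\mathsf{Ok},\mathsf 0,x)$ stops after $O(\log|x|)$ parallel steps for every tree $x$. But $\mathrm{pirc}$ ranges over all basic terms, so it also charges for calling $\mathsf{full}$ or $\mathsf{dbl}$ with a large counter. Such calls can take linear time. One could let the auxiliary functions check their arguments, but the checking functions would need checks of their own.

We determine the price of this regress. Call a left-linear constructor TRS a *program*. Our main result is that a regular growth rate $f$ (Definition 4) is the parallel complexity of some program, up to constant factors, if and only if

$$\sum_{n}\frac1{n\,f(n)}<\infty .$$

The necessity of convergence needs neither regularity nor confluence. In particular, a program with $\mathrm{pirc}(n)\in O(\log n)$ has constant *sequential* complexity. As Fig. 1 shows, this depends on the standard convention that every basic term is a start term. Table 1 shows how the answer changes with the class of TRSs.

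| Class of TRSs | Slowest unbounded $\mathrm{irc}$ | Unbounded $\mathrm{pirc}$ |
|---|---|---|
| programs without nested recursion | $n$ | $\Omega(n)$, attained |
| programs | $n$ | a regular $f$ occurs iff $\sum 1/(nf(n))<\infty$ |
| left-linear TRSs | $n$ | $\Omega(\log n)$, attained |
| all TRSs | $\log n$ | $\Omega(\log\log n)$, attained |

**Table 1.** Slow growth of sequential and parallel complexity

Section 2 fixes notation and shows how to replay part of a computation from a small start term. Section 3 gives the lower bounds for programs, and Section 4 the matching construction. Section 5 treats the larger classes, and Section 6 discusses related work. Full proofs are in the appendix.

## 2 Term Rewriting, Runs, and Call Trees

We use standard notions of rewriting [1]. TRSs and signatures are finite, and $|t|$ is the size of $t$ as a tree. Root symbols of left-hand sides are *defined*, and all other symbols are *constructors*. A term is *basic* if its root is defined and it contains no other defined symbol. In a *constructor TRS* all left-hand sides are basic. Programs need not be confluent, terminating or completely defined. A TRS is *orthogonal* if it is left-linear and non-overlapping. Logarithms have base 2.

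**Definition 1 (Runtime Complexities [2,15]).** A parallel-innermost step $s\rightrightarrows t$ contracts all innermost redexes of a reducible term $s$. Let $\mathrm{dh}(t)\in\mathbb N\cup\{\omega\}$ be the supremum of the lengths of $\rightrightarrows$-sequences from $t$. Then
$$\mathrm{pirc}_{\mathcal R}(n)=\sup\{\mathrm{dh}(t)\mid t\text{ basic},\ |t|\le n\}.$$
The function $\mathrm{irc}_{\mathcal R}$ is defined in the same way with single innermost steps.

A function that takes the value $\omega$ counts as unbounded, and $1/\omega=0$. We shall obtain parallel lower bounds from dependencies in sequential computations.

**Definition 2 (Run, Depth).** A *call* is a redex whose arguments are normal forms. A *run* is a finite non-empty innermost rewrite sequence starting from a call. A *causal chain* in an innermost sequence is a subsequence of its steps in which consecutive members have non-parallel positions. The *depth* of the sequence is the greatest length of a causal chain.

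**Lemma 1 (Depth Bounds Derivation Height).** *If $t$ starts a finite innermost sequence of depth at least $b$, then $\mathrm{dh}(t)\ge b$.*

The next lemma is the lifting argument of narrowing [12] with a size estimate.

**Lemma 2 (Small Start Terms).** *For every TRS $\mathcal R$ there is an integer $C\ge1$ with the following property. Suppose that $s$ has a run of length $k$. Then a basic term $s'$ has a run with the same rules and positions, where*

*(a) $|s'|\le Ck$, if $\mathcal R$ is a program, or if $\mathcal R$ is left-linear and $s$ is basic;*

*(b) $|s'|\le2^{Ck}$, if $s$ is basic.*

In a run, an occurrence of a defined symbol introduced by a right-hand side stays in place until it is contracted or the subterm at its position becomes a normal form. In the latter case, neither it nor a copy of it is ever contracted. This gives the following variant of chain trees [15].

**Definition 3 (Call Tree, Prerequisite).** The nodes of the *call tree* of a run are its steps. Step $u$ is a child of step $v$ if the right-hand side used by $v$ introduced the root symbol of the redex of $u$. A *prerequisite* of $u$ is a sibling whose position is strictly below that of $u$. The *height* $h(u)$ is the number of edges on a longest path from $u$ to a leaf.

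*Example 1.* For Fig. 1, the term $\mathsf{full}(\mathsf S(\mathsf 0),\mathsf{Node}(x,y))$ has a run with steps at positions $\varepsilon,1,2,\varepsilon$. Its depth is 3. The last three steps are children of the first, and the two middle steps are prerequisites of the last.

Fix an integer $\rho\ge2$ that bounds the number of occurrences of defined symbols in any right-hand side. Every node has at most $\rho$ children, so

$$\text{a call tree of height at most }m\text{ has fewer than }\rho^{m+1}\text{ nodes.}\tag{$*$}$$

Downward paths are causal chains. By Lemma 1 and $\mathrm{pirc}_{\mathcal R}\le\mathrm{irc}_{\mathcal R}$, either both complexity functions are bounded or neither is.

**Lemma 3 (Replaying a Path).** *Let $v_1,\dots,v_q$ be a downward path in a call tree. Keep these steps, the subtrees of all prerequisites of $v_2,\dots,v_q$, and the subtree of $v_q$. In their original order, and with positions taken relative to $v_1$, these steps form a run from the redex of $v_1$.*

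## 3 Finding Lower Bounds from Unbounded Runtime

By Lemmas 1 and 2, a program has small parallel complexity only if every run of large depth is much longer than it is deep. Calls with large call trees must then occur frequently, at every scale. Our first theorem says that all scales compete for the same time.

**Theorem 1 (Summability of Parallel Complexity).** *Let $\mathcal R$ be a program with unbounded $\mathrm{irc}_{\mathcal R}$, and let $N_m=C\rho\,(2\rho)^m$. Then*
$$\sum_{m\ge0}\frac1{\mathrm{pirc}_{\mathcal R}(N_m)}\le3,\qquad\text{and hence}\qquad\sum_{n\ge N_0}\frac1{n\cdot\mathrm{pirc}_{\mathcal R}(n)}<\infty .$$

The proof extracts one causal chain from a tall call tree. In this chain, steps of height $m$ have frequency at least $1/\mathrm{pirc}_{\mathcal R}(N_m)-2^{-m}$. As in Kraft's inequality, the result follows because the frequencies sum to 1.

**Corollary 1 (No Logarithmic Complexity).** *If $\mathcal R$ is a program and $\mathrm{pirc}_{\mathcal R}(n)\in O(\log n\log\log n)$, then $\mathrm{irc}_{\mathcal R}$ and $\mathrm{pirc}_{\mathcal R}$ are bounded.*

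A syntactic condition widens the gap. Let $\succeq$ be the least preorder on defined symbols such that $g\succeq g'$ whenever $g'$ occurs in the right-hand side of a rule for $g$. Such an occurrence is *recursive* if also $g'\succeq g$. A TRS has *nested recursion* if some right-hand side has one recursive occurrence strictly below another.

**Theorem 2 (Linear Gap without Nested Recursion).** *Let $\mathcal R$ be a program without nested recursion. If $\mathrm{irc}_{\mathcal R}$ is unbounded, then $\mathrm{pirc}_{\mathcal R}(n)\in\Omega(n)$.*

*Example 2.* Theorem 2 applies to Fig. 1 and to the systems for $\mathsf{size}$, $\mathsf{doubles}$ and $\mathsf{mod}$ in [2]. Its bound is attained by the single rule $\mathsf g(\mathsf S(x))\to\mathsf g(x)$.

For these programs, any unbounded sequential lower bound thus yields a linear parallel one. The transformation of [2] can also give higher lower bounds, but it needs a confluence proof to do so.

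## 4 From Convergent Series to Rewrite Systems

We now prove a converse of Theorem 1. Some effectiveness condition is needed, since there are only countably many TRSs.

**Definition 4 (Regular Growth Rate).** A function $f:\mathbb N_{\ge1}\to[1,\infty)$ is *regular* if

- it is non-decreasing and unbounded;
- $f(2n)\in O(f(n))$;
- some $\lambda:\mathbb N\to\mathbb N$ with $\lambda(m)=\log f(2^m)+O(1)$ is computable in polynomial time, in binary notation.

Every unbounded function $n^p(\log n)^q(\log\log n)^r$ with rational exponents is regular after changing finitely many values.

**Lemma 4 (Test Depths).** *Let $f$ be regular with $\sum_n1/(nf(n))<\infty$. There is a function $d:\mathbb N\to\mathbb N$ with $f(2^{d(j)})\in\Theta(2^j)$ that a deterministic multi-tape Turing machine computes, with unary input and output, in a time $T(j)$ satisfying*
$$\sum_j\frac{T(j)+d(j)}{2^j}<\infty .$$

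Our program passes around a clock, which holds a counter and a tree $z$ from the start term. Every $K$ ticks it increments the counter and interrupts the current job to start a new one. The *level* $j$ of the new job is the exponent of 2 in the counter value. The job computes $d(j)$ and tests in parallel whether $z$ is *complete to depth $d(j)$*, meaning that all positions in $\{1,2\}^*$ of length less than $d(j)$ carry $\mathsf{Node}$.

Each computation or test step issues a tick. A job supplied by the start term is therefore interrupted like any other, however its arguments were chosen. Convergence of the series ensures that newly started jobs finish in time despite their own interruptions.

Encode the machine of Lemma 4 by finitely many transitions $\alpha\leadsto\beta$ between constructor terms. States are root symbols and each tape is a pair of lists. The unread input is kept in a separate argument, inspected only through the patterns $\mathsf 0$ and $\mathsf S(y)$. The terms $\alpha$ are linear, non-variable and pairwise non-unifiable, and none has root $\mathsf{Check}$. Including initialisation and halting in $T(j)$, we have
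$$\mathsf{Init}(\mathsf S^j(\mathsf 0))\leadsto^{T(j)}\mathsf{Check}(\mathsf S^{d(j)}(\mathsf 0)).$$
Add a transition $\mathsf{Idle}\leadsto\mathsf{Idle}$. Put $\tau(j)=T(j)+d(j)$, and choose an integer $K>\sum_j\tau(j)/2^j$.

**Definition 5 (The Program $\mathcal R_f$).** The following rules form $\mathcal R_f$, where "$:$" is a right-associative list constructor.

$$
\begin{array}{rrcl}
(1)&\mathsf{job}(\mathsf{Ok}(c),\alpha,x)&\to&\mathsf{job}(\mathsf{tick}(c),\beta,x)\qquad\text{for each }\alpha\leadsto\beta\\
(2)&\mathsf{job}(\mathsf{Ok}(c),\mathsf{Check}(\mathsf S(k)),\mathsf{Node}(x,y))&\to&\mathsf{join}(\mathsf{job}(\mathsf{tick}(c),\mathsf{Check}(k),x),\\
&&&\phantom{\mathsf{join}(}\mathsf{job}(\mathsf{tick}(c),\mathsf{Check}(k),y))\\
(3)&\mathsf{job}(\mathsf{Ok}(c),\mathsf{Check}(\mathsf 0),x)&\to&\mathsf{Ok}(c)\\
(4)&\mathsf{join}(\mathsf{Ok}(c),\mathsf{Ok}(c'))&\to&\mathsf{Ok}(c)\\
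(5)&\mathsf{tick}(\mathsf{Clk}_i(w,z))&\to&\mathsf{Ok}(\mathsf{Clk}_{i+1}(w,z))\qquad\text{for }0\le i<K-1\\
(6)&\mathsf{tick}(\mathsf{Clk}_{K-1}(w,z))&\to&\mathsf{start}(\mathsf{flip}(w),z)\\
(7)&\mathsf{start}(a:w,z)&\to&\mathsf{job}(\mathsf{Ok}(\mathsf{Clk}_0(a:\mathsf{flip}(w),z)),\mathsf{Init}(a),z)\\
(8)&\mathsf{flip}(\mathsf 0:a:w)&\to&\mathsf S(a):w\\
(9)&\mathsf{flip}(\mathsf S(a):w)&\to&\mathsf 0:a:w\\
(10)&\mathsf{flip}(\mathsf{Nil})&\to&\mathsf 0:\mathsf{Nil}
\end{array}
$$

This is an orthogonal program. Its counter is a run-length encoding of a binary number, so an increment takes constantly many steps from any state.

*Example 3.* Writing numerals as numbers, the counter passes from $\mathsf{Nil}$ through $[0,0]$, $[1,0]$, $[0,1]$, $[2,0]$. These lists represent $1,2,3,4$. Their heads $0,1,0,2$ are the levels of the jobs started.

**Theorem 3 (Realising Convergent Growth Rates).** *If $f$ is regular and $\sum_n1/(nf(n))<\infty$, then $\mathrm{pirc}_{\mathcal R_f}(n)\in\Theta(f(n))$.*

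Theorems 1 and 3 together give the characterisation.

**Corollary 2 (Parallel Complexities of Programs).** *For regular $f$, the following are equivalent:*

*(a) $\sum_n1/(nf(n))<\infty$;*

*(b) some orthogonal program has parallel complexity $\Theta(f)$;*

*(c) some program has unbounded parallel complexity in $O(f)$.*

*Example 4.* There are orthogonal programs with parallel complexity $\Theta(\sqrt n)$, $\Theta(\log^2n)$, and $\Theta(\log n\,(\log\log n)^{1+\epsilon})$ for every rational $\epsilon>0$. By Theorem 2, all of them need nested recursion. In $\mathcal R_f$ it is the call to $\mathsf{tick}$ below $\mathsf{job}$.

## 5 Beyond Left-Linear Constructor Systems

Theorem 1 rests on Lemma 2(a): in a program, a basic term can imitate any call that arises during a computation. If either syntactic condition is dropped, rules can recognise a normal form that no basic term contains. Such a normal form can mark counters as trustworthy.

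*Example 5.* Let $\kappa$ abbreviate the normal form $\mathsf{key}(\mathsf 0)$, and let $\mathcal E$ be the following non-overlapping constructor TRS.

$$
\begin{aligned}
\mathsf{key}(\mathsf{Nil})&\to\mathsf{Nil}\\
\mathsf{loop}(\mathsf{Pair}(u,v),k,x:w)&\to\mathsf{loop}(\mathsf{test}(\kappa,k,x),\kappa:\mathsf{dbl}(\kappa,k),w)\\
\mathsf{dbl}(z,\mathsf{Nil})&\to\mathsf{Nil}\\
\mathsf{dbl}(z,z:k)&\to\kappa:\kappa:\mathsf{dbl}(\kappa,k)\\
\mathsf{test}(z,z:k,\mathsf{Node}(x,y))&\to\mathsf{link}(\mathsf{test}(\kappa,k,x),\mathsf{test}(\kappa,k,y))\\
\mathsf{test}(z,\mathsf{Nil},\mathsf{Node}(y,y))&\to\mathsf{Pair}(y,\mathsf{Node}(y,y))\\
\mathsf{link}(\mathsf{Pair}(x,y),\mathsf{Pair}(y,v))&\to\mathsf{Pair}(x,v)
\end{aligned}
$$

Obtain $\mathcal E'$ by replacing $z$ with $\kappa$ everywhere and renaming the second $y$ to $y'$ in the last two left-hand sides. Then $\mathcal E'$ is orthogonal, but it is not a constructor TRS.

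**Theorem 4 (Slowest Growth for General TRSs).** *Let $\mathcal R$ be a TRS with unbounded $\mathrm{irc}_{\mathcal R}$.*

*(a) If $\mathcal R$ is left-linear, then $\mathrm{irc}_{\mathcal R}(n)\in\Omega(n)$ and $\mathrm{pirc}_{\mathcal R}(n)\in\Omega(\log n)$.*

*(b) In any case, $\mathrm{irc}_{\mathcal R}(n)\in\Omega(\log n)$ and $\mathrm{pirc}_{\mathcal R}(n)\in\Omega(\log\log n)$.*

*Each of these bounds is attained. In particular, $\mathrm{pirc}_{\mathcal E'}(n)\in\Theta(\log n)$ and $\mathrm{pirc}_{\mathcal E}(n)\in\Theta(\log\log n)$.*

## 6 Related Work, Conclusion, and Future Work

*Related work.* The measure $\mathrm{pirc}$ and methods to bound it for a given TRS are due to Baudon, Fuhs and Gonnord [2,3]. It corresponds to the depth of functional programs studied by Blelloch and Greiner [5]. Our prerequisites are the structural dependencies of [2], recorded along one run, and the subtree used for Theorem 1 is modelled on chain trees for their Parallel Dependency Tuples.

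The closest sequential results concern the boundary of constant complexity. Frohn and Giesl [6] show by narrowing that constant runtime complexity is semi-decidable. Frohn et al. [7] infer linear lower bounds from decreasing loops. Lemma 2 belongs to this line of reasoning, and we regard its immediate sequential consequences in Theorem 4 as folklore. Winkler and Moser [16] infer sublinear bounds for logically constrained rewriting, which has built-in data types. Kobayashi [13] studies which functions are derivational complexities of string rewrite systems. We know of no earlier characterisation of sublinear growth rates of $\mathrm{pirc}$.

Controlling a computation from every configuration is the central difficulty of Hooper's construction [11], which also interrupts untrusted computations by fresh ones. Guillon and Salo [9] study the growth of head movement over arbitrary configurations. Our deadline argument is the utilisation argument of real-time scheduling [14], applied to infinitely many periodic tasks. The counter is a run-length form of loopless Gray code generation [4], and the levels it produces form the ruler sequence [8].

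*Conclusion and future work.* For programs, convergence of a single series decides which regular growth rates are parallel complexities. Our construction prescribes only the span, and it remains open which pairs of work and span occur together. Cost-free rules, as in relative rewriting, are not covered, since Lemma 2 counts every step. Neither is derivational complexity [10], which allows arbitrary start terms.

## A Proofs

### A.1 Proofs of Lemmas 1–3

*Proof (of Lemma 1).* We use induction on $b$. The case $b=0$ is trivial, so let $b>0$.

Let $\pi$ be the position of an innermost redex of $t$. If some step of the sequence is not parallel to $\pi$, the first such step is at $\pi$ itself. Indeed, until then $t|_\pi$ is unchanged, contains no smaller redex, and blocks all steps above it. Call this step *initial*. It is parallel to all earlier steps, so it can be moved to the front. If all steps are parallel to $\pi$, insert a step at $\pi$ at the front instead.

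After doing this for every $\pi$, the steps at the front form a parallel step $t\rightrightarrows t'$. The non-initial steps form an innermost sequence from $t'$, with their order and positions unchanged. Only the first member of a causal chain can be initial. So this sequence has depth at least $b-1$, and the induction hypothesis applies. ∎

*Proof (of Lemma 2).* Let the run be $s=t_0\to\dots\to t_k$, where step $i$ uses $\ell_i\to r_i$ at $\pi_i$. Let $g$ be the root of $s$. Note that a rewrite sequence is innermost whenever one of its instances is.

(a) By induction on $i$ we build a sequence $t'_0\to\dots\to t'_i$ with the same rules and positions, and a substitution $\theta$. We maintain that $t'_0$ is linear and basic, the values of $\theta$ are normal forms, and $t'_j\theta=t_j$ for $j\le i$. Initially $t'_0=g(x_1,\dots,x_a)$.

Consider step $i+1$, and write $\ell=\ell_{i+1}$ and $\pi=\pi_{i+1}$. Since the values of $\theta$ are normal forms, $\pi$ is a non-variable position of $t'_i$. Suppose that $t'_i|_\pi$ has a variable $x$ where $\ell$ has a function symbol $g'$. Then $g'$ is the root of $x\theta$. It is a constructor, either because $\ell$ is basic or because $x\theta$ is a proper subterm of the basic term $s$. Replace $x$ throughout the sequence by $g'$ applied to fresh distinct variables, and let $\theta$ map these to the arguments of $x\theta$.

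This refinement preserves the invariant and increases $|t'_0|$ by at most the maximal arity. After at most $|\ell|$ refinements, $t'_i|_\pi$ agrees with $\ell$ at all non-variable positions of $\ell$. As $\ell$ is linear, the rule applies. At the end, $s'=t'_0$ has size $O(k)$.

(b) Rename the $k$ rules apart. Put $\hat t_0=g(x_1,\dots,x_a)$ with fresh variables, and $\hat t_i=\hat t_{i-1}[r_i]_{\pi_i}$. Let $\theta$ combine all matchers and map the $x_j$ to the arguments of $s$. Its values are normal forms. By induction, $\pi_i$ is therefore a position of $\hat t_{i-1}$, and $\hat t_i\theta=t_i$.

The equations $\hat t_{i-1}|_{\pi_i}=\ell_i$ are solved by $\theta$. Their total size is $O(k)$, because their left sides have total size at most $|\hat t_0|+\sum_i|r_i|$. A most general unifier $\mu$ has a dag representation of linear size [1, Chapter 4], so $s'=\hat t_0\mu$ has size $2^{O(k)}$. The terms $\hat t_i\mu$ form a rewrite sequence of which the given run is an instance. Hence it is innermost and $s'$ is basic. ∎

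*Proof (of Lemma 3).* Let $u$ be a child of $v$, at position $\pi$. No step between $v$ and $u$ is at or above $\pi$. We claim that the steps between them strictly below $\pi$ are exactly the nodes in the subtrees of the prerequisites of $u$.

Such a step contracts a symbol introduced by $v$ or by an earlier such step, because the matcher of $v$ has normal forms as values. This gives one inclusion by induction. Conversely, everything strictly below $\pi$ is in normal form when $u$ is performed. So the prerequisites of $u$, and inductively all their descendants, precede $u$.

Thus, once $v_i$ has been replayed, the subtrees of the prerequisites of $v_{i+1}$ produce the original redex of $v_{i+1}$. Finally, the descendants of $v_q$ are exactly the subsequent steps at or below its position, up to the first step strictly above it. They can be replayed after $v_q$. ∎

### A.2 Proof of Theorem 1

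Since $\mathrm{irc}_{\mathcal R}$ is unbounded, $(*)$ gives call trees of arbitrarily large height. Fix one, of height $H$.

*Selecting a causal chain.* At each inner node $v$ we select some children. First take a child of maximal height, breaking ties in favour of a longest position. If the child just taken has prerequisites, choose one of them by the same criterion, and repeat. List the selected children in reverse order of choice as $u_1,\dots,u_k$. Each is a prerequisite of all later ones. Moreover:

- **(P1)** $h(u_1)<\dots<h(u_k)=h(v)-1$.
- **(P2)** The node $u_1$ has no prerequisites, and for $i>1$ all prerequisites of $u_i$ have height at most $h(u_{i-1})$.

Property (P2) holds by construction. For (P1), the prerequisites of $u_i$ were candidates when $u_i$ was chosen. They have longer positions, so their heights must be strictly smaller.

Let $S$ consist of the nodes reachable from the root through selected children. Heights and prerequisites always refer to the original tree. List $S$ in preorder.

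This list is a causal chain. If $u'$ directly follows $u$, then either $u'$ is a child of $u$, or $u$ lies in the subtree of a prerequisite of $u'$. In both cases $u$ precedes $u'$ in the run, by the proof of Lemma 3, and their positions are not parallel.

*Cutting it into blocks.* Fix $m\le H$, and let $n_m$ be the number of nodes of $S$ of height $m$. Cut the list after the $S$-subtree of each such node, and call the non-empty pieces *blocks*.

The first node $v_1$ of a block is the root, or the next selected sibling of a node of height at least $m$. By (P1), $h(v_1)\ge m$. While $h(v_i)>m$, let $v_{i+1}$ be the first selected child of $v_i$ of height at least $m$. It exists by (P1). This path ends in a node $v_q$ of height $m$.

By (P2), all prerequisites of $v_2,\dots,v_q$ have height less than $m$. The block consists of the path, the $S$-subtrees of the selected siblings preceding $v_2,\dots,v_q$, and the $S$-subtree of $v_q$. In particular, each block contains exactly one node of height $m$. So there are $n_m$ blocks, and one of them has $B\ge|S|/n_m$ nodes.

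*Replaying a block.* Apply Lemma 3 to the path of this block. The resulting run contains the block as a causal chain. Split the run into segments beginning at $v_1,\dots,v_q$. For $i<q$, segment $i$ consists of $v_i$ and at most $\rho$ trees of height less than $m$. The last segment is a tree of height $m$. So every segment has fewer than $\rho^{m+1}$ steps.

Put $b=\min(B,2^m)$. Every segment begins with a block node, so the first $b$ block nodes lie within the first $b$ segments. Hence some prefix of the run has depth at least $b$ and length at most $2^m\rho^{m+1}$. Lemmas 1 and 2(a) give $\mathrm{pirc}_{\mathcal R}(N_m)\ge b$, and therefore
$$\frac1{\mathrm{pirc}_{\mathcal R}(N_m)}\le\frac{n_m}{|S|}+2^{-m}.$$

*Summing over the heights.* The set $S$ does not depend on $m$, and $\sum_{m\le H}n_m=|S|$. Thus $\sum_{m\le H}1/\mathrm{pirc}_{\mathcal R}(N_m)\le3$. As $H$ is arbitrarily large, the first claim follows. For the second, monotonicity shows that the terms with $N_m\le n<N_{m+1}$ contribute at most $2\rho/\mathrm{pirc}_{\mathcal R}(N_m)$. ∎

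### A.3 Proof of Theorem 2

Call a defined symbol *tall* if runs from calls with that root have call trees of unbounded height. By $(*)$, a tall symbol exists. Choose a minimal one, $g$, so that every tall $g'$ with $g\succeq g'$ satisfies $g'\succeq g$. Choose $m$ greater than the heights of all call trees of non-tall symbols.

Given $b\ge1$, take a call tree for $g$ of height at least $m+b$. Let $v_1,\dots,v_b$ be the first $b$ nodes of a longest path from its root. Their heights are at least $m$, so their symbols are tall and hence equivalent to $g$. Thus $v_{i+1}$ stems from a recursive occurrence in the rule of $v_i$.

There is no nested recursion, so the prerequisites of $v_{i+1}$ stem from non-recursive occurrences. Their symbols are strictly below $g$. These symbols are not tall, so the prerequisites have height less than $m$.

The run of Lemma 3, cut off after $v_b$, therefore has depth at least $b$ and length at most $b\rho^{m+1}$. By Lemmas 1 and 2(a), $\mathrm{pirc}_{\mathcal R}(C\rho^{m+1}b)\ge b$ for all $b$. ∎

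### A.4 Proofs of Lemma 4 and Theorem 3

*Proof (of Lemma 4).* Put $F(m)=f(2^m)$. By Cauchy condensation, $\sum_m1/F(m)<\infty$. Since $F$ is non-decreasing, this implies $F(m)\in\Omega(m)$.

For $j\le\lambda(0)$, put $d(j)=0$. Otherwise find the least power of two $M$ with $\lambda(M)\ge j$. Then $M\in O(2^j)$. Bisection on $[0,M]$ finds a number $d(j)$ with
$$\lambda(d(j)-1)<j\le\lambda(d(j)).$$
This does not require $\lambda$ to be monotone. As $F(m+1)\in O(F(m))$, we get $F(d(j))\in\Theta(2^j)$.

The search takes time polynomial in $j$. Counting down in binary then produces the unary output, so $T(j)\in O(d(j))+\mathrm{poly}(j)$. It remains to bound the sum for $d$. Choose $A$ with $F(d(j))\le A2^j$ for all $j$. Then
$$\sum_j\frac{d(j)}{2^j}=\sum_{m\ge1}\ \sum_{j:\,d(j)\ge m}2^{-j}\le\sum_{m\ge1}\ \sum_{j:\,2^j\ge F(m)/A}2^{-j}\le\sum_{m\ge1}\frac{2A}{F(m)}<\infty.\qquad∎$$

For Theorem 3, basic terms with root $\mathsf{flip}$ or $\mathsf{join}$ allow at most one step. From now on, let $t$ be a basic term with root $\mathsf{job}$, $\mathsf{tick}$ or $\mathsf{start}$. We first study a sequential version of $\mathcal R_f$ that ignores the trees. Replace rules (2) and (4) by

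$$
\begin{array}{rrcl}
(2')&\mathsf{job}(\mathsf{Ok}(c),\mathsf{Check}(\mathsf S(k)),x)&\to&\mathsf{join}'(\mathsf{job}(\mathsf{tick}(c),\mathsf{Check}(k),x))\\
(4')&\mathsf{join}'(\mathsf{Ok}(c))&\to&\mathsf{Ok}(c).
\end{array}
$$

The defined positions of each right-hand side now lie on a single path. Every term reached from $t$ therefore has at most one innermost redex. The unique maximal innermost sequence from $t$ is called its *trace*.

A step with (1) or (2′) is a *work step*, and a step with (5) or (6) is a *tick*. A step with (7) *starts a job*. The *level* of this job is $\#a$, the number of leading symbols $\mathsf S$ in $a$. The job *finishes* when the subterm created by (7) acquires the root $\mathsf{Ok}$. Its own work steps are those on the configuration descending from $\mathsf{Init}(a)$. The term $t$ itself does not count as a started job.

The trace has the following properties.

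- **(T1)** A single clock is passed along. Consecutive job starts are separated by exactly $K$ ticks. All jobs start with the same tree $z$, which is a subterm of $t$.
- **(T2)** Every tick, unless it is the first step, directly follows a work step. Every work step, unless it is the last step, is directly followed by a tick.
- **(T3)** A job of level $j$ has at most $\tau(j)$ work steps of its own. If its machine phase ends, it ends in $\mathsf{Check}(\mathsf S^{d(j)}(\mathsf 0))$. This also holds if $a$ is not a numeral, since the machine then behaves as on $\mathsf S^j(\mathsf 0)$ unless it gets stuck.
- **(T4)** A prefix with $e$ job starts has length $O(e+1)$, with a constant independent of $t$.

For (T4), there are at most $K(e+1)$ ticks, and (T2) then bounds the work steps. There is at most one step with (4′) per step with (2′). There are at most $e+1$ steps with (3) and at most $2e+1$ steps with (8)–(10).

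**Lemma 5 (Counter).** *The jobs started in a trace can be numbered, in order, by consecutive non-zero integers so that the level of job $N$ is the exponent of 2 in $N$. If the initial counter is $\mathsf{Nil}$, the first number is 1 and no call of $\mathsf{flip}$ gets stuck.*

*Proof.* Assign an integer to every term by
$$\mathrm{val}(a:w)=-2^{\#a}(2\,\mathrm{val}(w)+1),\qquad\mathrm{val}(\mathsf{flip}(w))=-1-\mathrm{val}(w),$$
and $\mathrm{val}(w)=0$ in all other cases. Put $V=\mathrm{val}(a:w)$. Both sides of (8) have value $2V$, both sides of (9) have value $-2V-1$, and both sides of (10) have value $-1$. Furthermore,
$$\mathrm{val}(a:\mathsf{flip}(w))=2^{\#a}(2\,\mathrm{val}(w)+1)=-\mathrm{val}(a:w).$$
Give the job started by (7) this value as its number. The exponent of 2 in it is $\#a$. If the counter has value $N$, rule (6) passes a term of value $-1-N$ to $\mathsf{start}$. So the next job, if there is one, has number $N+1$.

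Among lists of numerals, $\mathsf{flip}$ is stuck only on $\mathsf 0:\mathsf{Nil}$, whose value is $-1$. Suppose that the counter is a list of numerals of value $N\ge0$. The first flip succeeds and yields $a:w$ with $2^{\#a}(2\,\mathrm{val}(w)+1)=N+1$. Hence $\mathrm{val}(w)\ge0$, and the second flip succeeds too. The last claim follows by induction. ∎

**Lemma 6 (Deadlines).** *If job $N$ has level $j$ and job $N+2^j$ is started, then job $N$ has finished by then.*

*Proof.* Otherwise, all steps between the two starts take place inside job $N$. By (T1) and (T2) they include $K2^j$ work steps, each belonging to one of the jobs $N,\dots,N+2^j-1$. By Lemma 5, one of these jobs has level $j$, and $2^{j-1-i}$ of them have level $i$ for each $i<j$. By (T3), their work steps number at most
$$\tau(j)+\sum_{i<j}2^{j-1-i}\tau(i)\le2^j\sum_i\frac{\tau(i)}{2^i}<K2^j,$$
a contradiction. ∎

**Lemma 7 (Parallel Evaluation Follows the Trace).** *In $\mathcal R_f$ the following hold.*

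*(a) $\mathrm{dh}(t)$ is at most the length of the trace.*

*(b) If step $i$ of the trace finishes a job of level $j$, and $z$ is not complete to depth $d(j)$, then $\mathrm{dh}(t)<i$.*

*(c) Let $t=\mathsf{job}(\mathsf{Ok}(c),\mathsf{Idle},x)$ have a trace of length at least $i$. If $z$ is complete to depth $d(j)$ for the level $j$ of every job started before step $i$, then $\mathrm{dh}(t)\ge i$.*

*Proof.* Define inductively that $u$ *mirrors* $e$ in each of these cases:

1. $u$ is a normal form with root $\mathsf{job}$ or $\mathsf{join}$;
2. $u=e$, with root $\mathsf{Ok}$, $\mathsf{tick}$ or $\mathsf{start}$, and no defined symbol other than $\mathsf{flip}$ occurs below the root;
3. $u=\mathsf{job}(u',q,x)$ and $e=\mathsf{job}(e',q,x')$, where $u'$ mirrors $e'$ and $q,x,x'$ are normal forms;
4. $u=\mathsf{join}(u_1,u_2)$ and $e=\mathsf{join}'(e')$, where both $u_1$ and $u_2$ mirror $e'$.

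Let $u$ mirror a subterm $e$ of a term of the trace. If $u$ is a normal form and $e$ is not, then Case 1 applies, so $u$ also mirrors the reduct of $e$. We claim that if $u\rightrightarrows u^+$, then $e$ has an innermost reduct that $u^+$ mirrors. We use induction on the definition.

In Case 2, both systems use the same rule. In Cases 3 and 4 with a reducible argument of $u$, use the induction hypothesis, and the preceding observation for an irreducible argument of $\mathsf{join}$. Otherwise $u$ is an innermost redex. Then $u'$, or both $u_1$ and $u_2$, have root $\mathsf{Ok}$ and hence equal $e'$. The corresponding rule applies to $e$, and the right-hand sides mirror each other.

Since $t$ mirrors itself, the $i$-th parallel step from $t$, if it exists, consists of copies of the $i$-th step of the trace. This proves (a).

For (b), an $i$-th parallel step would finish a copy of the job. By (T3), that copy passes through $\mathsf{Check}(\mathsf S^{d(j)}(\mathsf 0))$ with tree argument $z$. Rule (2) needs a $\mathsf{Node}$, and rule (4) needs both branches to return $\mathsf{Ok}$. By induction on $k$, a test $\mathsf{Check}(\mathsf S^k(\mathsf 0))$ thus returns $\mathsf{Ok}$ only on trees complete to depth $k$. This contradicts the assumption on $z$.

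For (c), the only step of the trace that a copy can be unable to follow first is a step with (2′), where its tree argument lacks the root $\mathsf{Node}$. The configuration $\mathsf{Idle}$ has no such steps. For a job of level $j$, their copies inspect subterms of $z$ at depths less than $d(j)$. These all have root $\mathsf{Node}$, so all copies follow the first $i$ steps. ∎

*Proof (of Theorem 3).* Let $J(m)$ be the least $j$ with $d(j)>m$. It exists because $d$ is unbounded. For $m\ge d(0)$ we have $d(J(m)-1)\le m<d(J(m))$. Monotonicity of $f$ and Lemma 4 give
$$2^{J(m)}\in\Theta(f(2^m)).$$
Let $n$ be large and $m=\lfloor\log n\rfloor$. By regularity, both $2^{J(m)}$ and $2^{J(m-2)}$ are in $\Theta(f(n))$.

*Upper bound.* Let $|t|\le n$ and $J=J(m)$. If the trace starts at most $3\cdot2^J$ jobs, then $\mathrm{dh}(t)\in O(2^J)$ by (T4) and Lemma 7(a).

Otherwise, by Lemma 5, one of the first $2^{J+1}$ jobs has level $J$. By Lemma 6 and (T4), it finishes within $O(2^J)$ steps of the trace. The tree $z$ is not complete to depth $d(J)$, because $|z|\le n<2^{d(J)}$. Lemma 7(b) again gives $\mathrm{dh}(t)\in O(2^J)$.

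*Lower bound.* Put $B_0=\mathsf 0$ and $B_{i+1}=\mathsf{Node}(B_i,B_i)$, and take
$$t=\mathsf{job}(\mathsf{Ok}(\mathsf{Clk}_0(\mathsf{Nil},B_{m-2})),\mathsf{Idle},\mathsf 0).$$
Then $|t|\le n/2+5\le n$. By Lemma 5 the counter never gets stuck, and every machine receives a numeral. As $\mathsf{Idle}$ never halts, the trace is infinite. By (T4), it starts all the jobs $1,2,3,\dots$.

Let $J'=J(m-2)$. The jobs before job $2^{J'}$ have levels $j<J'$, for which $d(j)\le m-2$. By Lemma 7(c), the parallel evaluation continues until job $2^{J'}$ starts. Hence $\mathrm{dh}(t)\ge2^{J'}$. ∎

### A.5 Proof of Theorem 4

*Lower bounds.* For every $k\ge1$, some basic term has a run of length $k$. For $k=\rho^b$, this run has depth at least $b$ by $(*)$. In the left-linear case, Lemmas 1 and 2(a) give
$$\mathrm{irc}_{\mathcal R}(Ck)\ge k\qquad\text{and}\qquad\mathrm{pirc}_{\mathcal R}(C\rho^b)\ge b.$$
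In general, Lemmas 1 and 2(b) give
$$\mathrm{irc}_{\mathcal R}(2^{Ck})\ge k\qquad\text{and}\qquad\mathrm{pirc}_{\mathcal R}(2^{C\rho^b})\ge b.$$
The four bounds follow by monotonicity.

*Attainment.* The sequential bounds are attained by $\mathsf g(\mathsf S(x))\to\mathsf g(x)$ and by $\mathsf g(\mathsf{Node}(x,x))\to\mathsf g(x)$, respectively.

Now consider $\mathcal E$ and $\mathcal E'$. No constructor term contains $\kappa$. Hence $\mathsf{dbl}(\kappa,k)$ and $\mathsf{test}(\kappa,k,x)$ are normal forms for all constructor terms $x$ and $k\ne\mathsf{Nil}$. All basic terms therefore have bounded derivation height, except those of the form $\mathsf{loop}(\mathsf{Pair}(u,v),\mathsf{Nil},w)$.

Such a term is evaluated in rounds $i=0,1,\dots$, each beginning with a step of the $\mathsf{loop}$ rule. In round $i$ the counter is a list of $2^i-1$ copies of $\kappa$, and the round takes $\Theta(2^i)$ parallel steps. The next round takes place exactly if the test returns a pair and $w$ has another element.

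Let $s(e)$ be the least size of a constructor term that passes the test with a counter of length $e$. In $\mathcal E'$, a term passes exactly if it is complete to depth $e+1$. So $s(e)=2^{e+2}-1$.

In $\mathcal E$, suppose that the test on $x$ returns $\mathsf{Pair}(u,v)$. By induction on $e$, the term $v$ is a subterm of $x$ and arises from $u$ by applying $y\mapsto\mathsf{Node}(y,y)$ exactly $2^e$ times. Thus $s(e)\ge2^{2^e}$. Conversely, the complete tree of depth $e$ with $B_1,\dots,B_{2^e}$ at its leaves, from left to right, passes the test. So $s(e)=2^{\Theta(2^e)}$.

A start term of size at most $n$ can reach round $i\ge1$ only if $s(2^{i-1}-1)\le n$. Listing smallest passing terms gives a start term of size $O\big(\sum_{j\le i}s(2^j-1)\big)$ that completes round $i$. The largest attainable value of $2^i$ is therefore $\Theta(\log n)$ for $\mathcal E'$ and $\Theta(\log\log n)$ for $\mathcal E$. The costs of the rounds form a geometric sum, which gives the stated complexities. ∎
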